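# Learning-Augmented Data Stream Algorithms with Untrusted Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang, Li, Lin, Ruan and Woodruff (2020) showed that a learned heavy hitter oracle reduces the memory needed to estimate the $p$-th frequency moment, $p>2$, from about $n^{1-2/p}$ to about $n^{1/2-1/p}$. Their algorithm has to trust its oracle. We determine how much memory can be saved by an algorithm that may reject a bad oracle but must not be misled by one. The oracle may predict anything about the stream, as long as it has an $h$-bit description. For $p>2$ and $1\le h\le\epsilon^pn$, we prove that the optimal space for a $(1\pm\epsilon)$-approximation is
$$\widetilde\Theta\Big(\epsilon^{-2}(n/h)^{1-2/p}+\min\{\epsilon^{-2/p}n^{1-2/p},\ n/h\}\Big).$$
An optimal oracle lists the heavy hitters, and for large $h$ it also certifies that the list is complete. For $0<p\le2$, no oracle with at most $\epsilon^2n$ bits saves more than a constant factor. We obtain similar impossibility results for distinct elements, cascaded norms and rectangle moments. As a consequence, the Merlin–Arthur streaming complexity of approximating $F_p$, $p>2$, to small constant error is $\widetilde\Theta(\min\{n^{1-2/p},\sqrt n\})$.

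## 1 Introduction

A data stream algorithm reads a long sequence of updates and keeps only a small summary of it. In the standard model a vector $x\in\mathbb Z^n$ starts at zero and receives $m$ updates $(i,w)$, each of which adds the integer $w$ to $x_i$. The entries stay bounded by $M$ in absolute value. When the stream ends, the algorithm must report $(1\pm\epsilon)f(x)$. For many functions $f$ the memory required is known almost exactly, so further savings need side information.

Hsu et al. (2019) proposed to obtain such information from a model trained on past data, which predicts the coordinates that will be large. Jiang et al. (2020) asked how far this *heavy hitter oracle* can go. They used it to break known lower bounds for the following problems:

- Distinct Elements: $L_0=|\{i:x_i\ne0\}|$.
- The $F_p$-Moment: $F_p=\sum_i|x_i|^p$, including a version in which an update changes a whole rectangle of the grid $[\Delta]^d$.
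- The $(k,p)$-Cascaded Norm of an $n\times d$ matrix: $\|x\|_{k,p}=(\sum_i(\sum_j|x_{ij}|^p)^{k/p})^{1/k}$.

Nagawanshi et al. (2026) have since extended the approach to time-decay models.

The guarantees of Jiang et al. (2020) assume that the oracle is correct, or errs at random with small probability. If the data drifts and the oracle misses one large coordinate, the estimate can be far off without any warning. Elsewhere in the study of algorithms with predictions, one insists that good predictions help and bad ones do no harm (Lykouris & Vassilvitskii, 2018). A minimal version of this demand is that the algorithm may reject its oracle but should not report a wrong estimate. We call such an algorithm *robust*. Nor is there an evident reason to predict heavy hitters rather than something else. This leads to the question:

*How much memory can a robust algorithm save with the best possible oracle, and what should that oracle predict?*

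The answer depends on the size of the oracle, because an oracle that contains all of $x$ can be checked with one fingerprint. We therefore let the oracle be any string of $h$ bits, such as the weights of a network. It may depend on the entire stream, and it does not count towards the memory $S$.

This is the prescient annotated stream model of Chakrabarti et al. (2014b), with free access to the annotation as in Gur & Raz (2013). Exact computation is well understood there: for integer moments the optimal tradeoff is $hS=\widetilde\Theta(n)$. For approximation, the known lower bounds are the product bounds in Table 1. They leave open whether $h$ untrusted bits can divide the memory of an approximation algorithm by $h$. Problems for which short annotations do not help are known when the annotation cannot anticipate the stream (Chakrabarti et al., 2014a; Thaler, 2016; Ghosh & Shah, 2024), but anticipating the stream is the purpose of a prediction.

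| Problem | No oracle | Untrusted oracle, previous | Untrusted oracle, this work |
|---|---|---|---|
| Distinct Elements | $\widetilde O(\epsilon^{-2})$, Kane et al. (2010b) | $hS=\Omega(\epsilon^{-2})$, Gur & Raz (2013) | $\widetilde\Theta(\epsilon^{-2})$ for $h\le\epsilon^2n$, Theorem 3 |
| $F_p$, $p>2$ | $\widetilde O(\epsilon^{-2}n^{1-2/p})$, Ganguly (2015) | $hS=\Omega(n^{1-5/p})$, Chakrabarti et al. (2014b) | Equation (1), Theorem 12 |
| $F_p$, $0<p\le2$ | $O(\epsilon^{-2}\log n)$, Kane et al. (2010a) | $hS=\Omega(\epsilon^{-2})$, from Gur & Raz (2013) | $\Theta(\epsilon^{-2}\log n)$ for $h\le\epsilon^2n$, Theorem 14 |
| Cascaded Norm, $k\ge p>2$ | $\widetilde O(n^{1-2/k}d^{1-2/p})$, Jayram & Woodruff (2009) | | $\widetilde\Theta(n^{1-2/k}d^{1-2/p})$ for $h\le n^{2/k}d^{2/p}$, Corollary 16 |
| Rectangle $F_p$, $p>2$ | $\widetilde O(\Delta^{d(1-2/p)})$, Tirthapura & Woodruff (2012) | | $\widetilde\Theta(\Delta^{d(1-2/p)})$ for $h\le\Delta^{2d/p}$, Corollary 16 |

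Table 1: Space in bits with an $h$-bit oracle. In the last two rows $\epsilon$ is a small constant.

**Our Results** We answer the question for frequency moments up to logarithmic factors.

*$F_p$-Moment Estimation, $p>2$:* Our main theorem states that for $1\le h\le\epsilon^pn$ the optimal space is
$$\widetilde\Theta\Big(\epsilon^{-2}(n/h)^{1-2/p}+\min\{\epsilon^{-2/p}n^{1-2/p},\ n/h\}\Big).\tag{1}$$
The first term is the cost of estimating what remains once the largest coordinates have been listed. The second is the cost of checking that the list misses nothing important. Three consequences follow.

1. For constant $\epsilon$ the space is $\widetilde\Theta(\min\{n^{1-2/p},n/h\})$. Up to logarithmic factors, nothing is saved until $h$ exceeds $n^{2/p}$, and reaching the $n^{1/2-1/p}$ bound of Jiang et al. (2020) takes $h=n^{1/2+1/p}$.
2. For constant $\epsilon$ the least possible $h+S$, which is the Merlin–Arthur streaming complexity, is $\widetilde\Theta(\min\{n^{1-2/p},\sqrt n\})$. For $2<p\le4$ it is attained by using no oracle.
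3. At high accuracy a small oracle does help. About $\epsilon^{-(2p-2)/(p-2)}$ predicted heavy hitters improve the dependence on $\epsilon$ from $\epsilon^{-2}$ to $\epsilon^{-2/p}$, with no trust required.

*$F_p$-Moment Estimation, $0<p\le2$:* The classical $O(\epsilon^{-2}\log n)$ bound stays optimal up to a constant factor for all $h\le\epsilon^2n$, even with a constant number of passes. For constant $\epsilon$, the oracle can thus be exponentially larger than the memory and still be of no use.

*Distinct Elements:* The $\Omega(\epsilon^{-2})$ bound also holds for all $h\le\epsilon^2n$, even without deletions.

Our lower bounds begin with the usual step of fixing the oracle and amplifying (Klauck, 2003). We then make full use of the exponentially small error that results. The main tool, Lemma 9, says that on suitable streams any algorithm behaves like a mixture of linear sketches, up to a factor of $2$ and an additive error of $e^{-n}$. Reductions to linear sketches go back to Li et al. (2014). The idea of summing many random blocks is from Hosseini et al. (2019), and Jiang, Liu & Yu (2026) treat streams of polynomial length. We need control of events of probability $2^{-h}$, and give a self-contained proof. Our Gaussian instances adapt those used against linear sketches by Andoni et al. (2013), Li & Woodruff (2013) and Ganguly & Woodruff (2018).

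Apart from Theorem 3, the lower bounds use deletions and negative entries, as the model of Jiang et al. (2020) permits. We do not determine the tradeoff for $p>2$ on insertion-only streams.

## 2 Preliminaries

**Notation** We write $[n]=\{1,\dots,n\}$, $|v|$ for the Euclidean norm, and $g$ for a standard Gaussian vector. The symbol $\log$ denotes the binary logarithm, and $\widetilde O,\widetilde\Theta$ hide powers of $\log n$. The exponent $p$ is fixed, $n$ is large, and $\epsilon\le\epsilon_0$ for a small constant $\epsilon_0=\epsilon_0(p)\le1/8$. We take $m,M\le n^{C_0}$, where $C_0$ is any constant that is large enough in terms of $p$. All parameter ranges below imply $\epsilon\ge n^{-1/2}$.

**Untrusted Oracles** An algorithm has read-only access at all times to an oracle $\mathcal O\in\{0,1\}^h$, which is fixed before the algorithm tosses its coins. It outputs a number or "reject". It is *robust* if on every stream:

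- some oracle makes it output $(1\pm\epsilon)f(x)$ with probability at least $2/3$;
- for every oracle, it outputs a number outside $(1\pm\epsilon)f(x)$ with probability at most $1/3$.

Our lower bounds also cover algorithms that must answer under every oracle but may use more memory when the oracle is bad. Such an algorithm can simply reject when it exceeds its budget.

Algorithms make one pass unless stated otherwise. In the lower bounds, random bits are free and the transitions may depend on the position in the stream.

**Tests** A *test* is a streaming algorithm without an oracle that accepts or rejects.

**Lemma 1.** *Suppose $f\ge0$ has a robust $r$-pass algorithm with an $h$-bit oracle and $S$ bits of space. Let $T\ge1$ and $0\le a\le b$. Let $\mathcal D$ be a distribution on streams under which $f(x)\in[a,b]$ with probability at least $0.9$. Then there is a randomized $r$-pass test with $O(TS)$ bits that*

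- *accepts a stream drawn from $\mathcal D$ with probability at least $2^{-h-1}$, and*
- *accepts each stream with $f(x)\notin[(1-3\epsilon)a,(1+3\epsilon)b]$ with probability at most $e^{-T}$.*

*Proof.* For a fixed oracle, run $\lceil18T\rceil$ independent copies. Accept if at least half of them output a number in $[(1-\epsilon)a,(1+\epsilon)b]$. Hoeffding's inequality gives the second property for every oracle. It also shows that the acceptance probabilities under $\mathcal D$, summed over all $2^h$ oracles, total at least $0.9(1-e^{-T})\ge1/2$. Fix the best oracle. $\square$

## 3 Distinct Elements

This problem shows the method in its simplest form. As in Sherstov (2012) and Gur & Raz (2013), we compare independent inputs with inputs whose correlation is $\pm\rho$, for $\rho=\Theta(\epsilon)$. Proofs are in Section A.

Let $P_\rho$ be the law of two standard Gaussian vectors in $\mathbb R^d$ with coordinatewise correlation $\rho$. We need a correlation inequality in the style of Chakrabarti & Regev (2012), with no dependence on $d$. Nakamura & Tsuji (2024) prove a sharper one for symmetric sets. We include a short proof of the form that we use.

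**Lemma 2.** *For measurable $U,V\subseteq\mathbb R^d$ and $0\le\rho\le1/2$,*
$$\sqrt{P_\rho(U\times V)\,P_{-\rho}(U\times V)}\ \ge\ P_0(U\times V)^{1+3\rho^2}.$$

A test with $K$ bits can therefore favor independent inputs by a factor of only about $e^{O(\rho^2K)}$. Lemma 1 achieves a factor of about $e^T$ with $K=O(TS)$. The amplification factor $T$ cancels, so the bound on $S$ does not deteriorate with $h$.

**Theorem 3.** *Let $1\le h\le\epsilon^2n$. Every robust $r$-pass algorithm for $L_0$ has $rS=\Omega(\epsilon^{-2})$, even on insertion-only streams.*

The proof applies to two-party protocols. Using it with accuracy $\max\{\epsilon,\sqrt{h/n}\}$ shows that estimating the Hamming distance of two $n$-bit strings to within $\epsilon n$ has Merlin–Arthur communication complexity $\Omega(\min\{\epsilon^{-2},\sqrt n\})$. Sampling and the protocol of Aaronson & Wigderson (2009) match this up to logarithmic factors.

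## 4 $F_p$ Estimation, $p>2$

We describe the algorithm first and then the lower bound. Proofs are in Section B. We use one known estimator, with its success probability boosted by taking medians.

**Lemma 4** (Ganguly (2015))**.** *The $F_p$-moment of a vector of dimension $n'\le n$ can be $(1\pm\eta)$-approximated with probability $1-n^{-10}$ in $\widetilde O(\eta^{-2}(n')^{1-2/p})$ bits.*

The oracle names a set $H$ of at most $k$ coordinates. Let $z$ be $x$ with these coordinates set to zero, and put
$$F=\|x\|_p^p,\qquad\theta^*=(2F/k)^{1/p},\qquad\mathrm{miss}=\sum_{i:|z_i|>2\theta^*}|z_i|^p.$$
Thus $\mathrm{miss}$ is the mass of the heavy hitters that the oracle overlooked.

As in Jiang et al. (2020), we estimate $\|z\|_p^p$ by subsampling. To get the right dependence on $\epsilon$, we combine many coarse estimates with a few fine ones. This is the multilevel method of Giles (2008), which Woodruff et al. (2026) also use for moments.

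**Lemma 5.** *Using $\widetilde O(\epsilon^{-2}(n/k)^{1-2/p})$ bits, one can output $\|z\|_p^p\pm O(\epsilon F+\mathrm{miss})$ with probability at least $0.95$.*

It is therefore enough to detect overlooked mass above $\epsilon F$. A *check* receives a number $0\le\theta\le\theta^*$ at the end of the stream. It must pass if $\|z\|_\infty\le\theta$ and fail if $\mathrm{miss}>\epsilon F$, in each case with probability at least $0.95$. Our first check uses the random scaling of Andoni et al. (2011). The second uses the sum-check scheme of Chakrabarti et al. (2014b).

**Lemma 6.** *There is a check that uses $\widetilde O(\epsilon^{-2/p}n^{1-2/p})$ bits.*

**Lemma 7.** *There is a check that uses $\widetilde O(n/k)$ bits and reads a certificate of $O(k\log^3n)$ bits. The passing guarantee holds for some certificate, and the failing guarantee holds for every certificate.*

**Theorem 8.** *For $1\le h\le\epsilon^pn$ there is a robust algorithm whose space is bounded by (1). Moreover, for $k\le\sqrt n$, the space $\widetilde O(\epsilon^{-2}(n/k)^{1-2/p}+\epsilon^{-2/p}n^{1-2/p})$ is achieved robustly with a plain heavy hitter oracle, which only identifies the nonzero coordinates with $|x_i|^p\ge F/k$.*

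**Lower Bound** Let $\sigma=n^{\lceil10+2/p\rceil}$ and $t=\sigma^4$. For $z\in\mathbb R^n$, the random stream $\mathrm{Str}(z)$ consists of $t+1$ blocks of $n$ updates each. The first $t$ blocks add independent uniform vectors $X_1,\dots,X_t\in[n]^n$. The last block adds $\lfloor\sigma y\rfloor$, where
$$y=z-\sigma^{-1}\sum_jX_j,$$
after clipping its entries to $[-2tn,2tn]$. The stream has polynomial length and polynomial entries. Its final vector is $\lfloor\sigma z\rfloor$ whenever $\|z\|_\infty\le n^2$.

For a given test, let $A(u)$ be the probability that it accepts $\mathrm{Str}(u+g)$.

**Lemma 9.** *Fix $\alpha\in(0,1)$. Consider a deterministic $r$-pass test with $s$ bits, where $rs\le\frac\alpha4n\log n$. There are finitely many weights $\lambda_\nu\ge0$, orthogonal projections $\Pi_\nu$ of rank at most $\alpha n$, and measurable functions $\varphi_\nu:\mathbb R^n\to[0,1]$ such that $\sum_\nu\lambda_\nu\le2^{(r-1)s}$ and the function*
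$$B(u)=\sum_\nu\lambda_\nu B_\nu(u),\qquad B_\nu(u)=\mathbb E\,\varphi_\nu(\Pi_\nu(u+g)),$$
*satisfies $A(u)\le2B(u)+e^{-n}$ and $B(u)\le2A(u)+e^{-n}$ for all $|u|\le n^2$.*

A projection of rank $\alpha n$ retains about an $\alpha$ fraction of the squared length of a random shift. This limits how quickly the acceptance probability can fall under the shift.

We apply this to two shifts. The first is a single spike $\pm De_i$, with a uniform index and sign. For the second, fix $k$ disjoint groups of $\lfloor n/k\rfloor$ coordinates. Let $\zeta$ have one nonzero entry in each group, with independent uniform positions and independent uniform values in $\{-1,1\}$.

**Lemma 10.** *Consider a randomized $r$-pass test with $s$ bits, where $rs\le\frac\alpha4n\log n$.*

*(a) For $0\le D\le n$,*
$$A(0)\le4e^{\alpha D^2/2}\big(\mathbb EA(\pm De_i)+e^{-n}\big).$$

*(b) If $r=1$, then for $k\le n$ and $L,\delta\ge0$ with $L+\delta\le n$,*
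$$\mathbb EA(L\zeta)\le3e^{-\alpha k}+3e^{6\alpha\delta^2k}\big(\mathbb EA((L+\delta)\zeta)+e^{-n}\big)^{1/2}.$$

Part (a) says that the absence of a heavy hitter is hard to certify. Part (b) says that when there are more heavy hitters than the oracle can name, their size is hard to measure. These give the two terms of (1).

**Theorem 11.** *Let $1\le h\le\epsilon^pn$.*

*(a) If $(\epsilon n)^{2/p}\le\epsilon^2n$, every robust $r$-pass algorithm for $F_p$ has $rS=\Omega(\min\{\epsilon^{-2/p}n^{1-2/p},n/h\}\log n)$.*

*(b) Every robust one-pass algorithm for $F_p$ has $S=\Omega(\epsilon^{-2}(n/h)^{1-2/p}\log n)$.*

If the condition in (a) fails, then $\epsilon^{-2/p}n^{1-2/p}=n/(\epsilon n)^{2/p}<\epsilon^{-2}$, so (b) already covers both terms. Theorems 8 and 11 therefore give our main result.

**Theorem 12.** *Let $p>2$ and $1\le h\le\epsilon^pn$. The optimal space of a robust one-pass $(1\pm\epsilon)$-approximation algorithm for $F_p$ with an $h$-bit oracle is*
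$$\widetilde\Theta\Big(\epsilon^{-2}(n/h)^{1-2/p}+\min\{\epsilon^{-2/p}n^{1-2/p},\ n/h\}\Big).$$

## A Omitted Proofs in Section 3

*Proof of Lemma 2.* Let $\gamma$ be the standard Gaussian measure. We may assume $\gamma(U)=e^{-a}$ and $\gamma(V)=e^{-b}$ with $a,b$ finite. By Talagrand (1996), a measure $\mu$ with $\mathrm{KL}(\mu\|\gamma)<\infty$ is the law of $g+u(g)$ for some map $u$ with $\mathbb E|u(g)|^2\le2\,\mathrm{KL}(\mu\|\gamma)$. Take such maps $u$ and $v$ for $\gamma$ conditioned on $U$ and on $V$. Then $W:=\mathbb E|u|^2+\mathbb E|v|^2\le2(a+b)$.

Draw $(G,G')\sim P_\rho$, and let $\pi$ be the law of $(X,Y)=(G+u(G),G'+v(G'))$. Since $\pi$ is supported on $U\times V$,
$$-\ln P_\rho(U\times V)\le\mathrm{KL}(\pi\|P_\rho)=a+b+I(X;Y)-\mathbb E_\pi\ln\frac{dP_\rho}{dP_0}.$$
By data processing, $I(X;Y)\le-\frac d2\ln(1-\rho^2)$. Also
$$\ln\frac{dP_\rho}{dP_0}(X,Y)=-\frac d2\ln(1-\rho^2)+\frac{2\rho\langle X,Y\rangle-\rho^2|X|^2-\rho^2|Y|^2}{2(1-\rho^2)}.$$
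Put $c(\rho)=\mathbb E\langle u(G),v(G')\rangle$. We have $\mathbb E[G'\mid G]=\rho G$ and $\mathbb E[G\mid G']=\rho G'$. Expanding the numerator with these identities shows that its expectation is $2\rho c(\rho)-\rho^2W$. Hence
$$-\ln P_\rho(U\times V)\le a+b+\frac{\rho^2W-2\rho c(\rho)}{2(1-\rho^2)}.$$
The same bound holds with $-\rho$ in place of $\rho$.

Let $u_j,v_j$ be the degree-$j$ Hermite components of $u,v$. Then $c(\rho)=\sum_j\rho^j\langle u_j,v_j\rangle$, so $|c(\rho)-c(-\rho)|\le\rho W$ by Cauchy–Schwarz. The average of the two bounds is therefore at most $a+b+\rho^2W/(1-\rho^2)\le(1+3\rho^2)(a+b)$. $\square$

*Proof of Theorem 3.* Let $d=\lfloor n/2\rfloor$, $\rho=C\epsilon\le1/2$ and $T=\rho^2d/25$, where $C$ is a large constant. Given $(G,G')$, insert the items $(i,\operatorname{sign}G_i)$ for $i\in[d]$, and then the items $(i,\operatorname{sign}G'_i)$. Under $P_\rho$, the quantity $L_0-d$ is binomial with parameters $d$ and $\frac12-\frac{\arcsin\rho}\pi$.

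Under $P_0$ we have $|L_0-1.5d|\le2\sqrt d$ with probability at least $0.9$. Under $P_{\pm\rho}$, Hoeffding's inequality gives $|L_0-1.5d|\ge\rho d/6$ except with probability $e^{-T}$. For large $C$, Lemma 1 yields a test that accepts with probability at least $2^{-h-1}$ under $P_0$, and at most $2e^{-T}$ under $P_{\pm\rho}$.

Fix the coins of the test. Its accepted pairs $(G,G')$ form a disjoint union of at most $2^K$ rectangles, with $K=O(rTS)$. The rectangles of $P_0$-measure below $2^{-K-h-2}$ have total $P_0$-measure at most $2^{-h-2}$. By Lemma 2, every other rectangle $R$ satisfies
$$\tfrac12\big(P_\rho(R)+P_{-\rho}(R)\big)\ge2^{-3\rho^2(K+h+2)}P_0(R).$$
Summing over rectangles and averaging over the coins gives $2e^{-T}\ge2^{-h-2-3\rho^2(K+h+2)}$. Since $T\ge C^2h/75$, this forces $\rho^2K=\Omega(T)$. Hence $rS=\Omega(\epsilon^{-2})$. $\square$

## B Omitted Proofs in Section 4

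*Proof of Lemma 5.* Split the coordinates into $\lceil n/k\rceil$ groups of size $k$, padding with zeros. A *sample* $I$ contains one uniform coordinate from each group, chosen pairwise independently. Then $Y=k\|z_I\|_p^p$ has mean $\|z\|_p^p$. Let $Y_\ell$ be the estimate of $Y$ given by Lemma 4 with accuracy $2^{-\ell}$, and set $Y_0=0$.

Let $L=\lceil\log(1/\epsilon)\rceil$. For each $\ell\in[L]$, average $Y_\ell-Y_{\ell-1}$ over $N_\ell=\lceil L^2\epsilon^{-2}4^{-\ell}\rceil$ independent samples. Output the sum of these $L$ averages. The space is $\sum_\ell N_\ell\cdot\widetilde O(4^\ell(n/k)^{1-2/p})$, which is within the claimed bound.

For the analysis, replace any estimate that misses its accuracy guarantee by $Y$. This changes the output with probability at most $1/n$. The expected output now telescopes to $\mathbb EY_L=(1\pm\epsilon)\|z\|_p^p$.

Write $Y=Y'+Y''$, where $Y''$ is the contribution of the coordinates with $|z_i|>2\theta^*$. Then $\mathbb EY''=\mathrm{miss}$. By pairwise independence,
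$$\mathbb E(Y')^2\le F^2+k(2\theta^*)^pF=O(F^2).$$
We can write $Y_\ell-Y_{\ell-1}=\omega Y'+\omega Y''$ for a random variable $\omega$ with $|\omega|\le3\cdot2^{-\ell}$. Bound the first part by its second moment and the second part by its first moment. The $\ell$-th average then has expected absolute deviation from its mean at most
$$3\cdot2^{-\ell}\big(O(F)/\sqrt{N_\ell}+2\,\mathrm{miss}\big).$$
These terms sum to $O(\epsilon F+\mathrm{miss})$, and Markov's inequality completes the proof. $\square$

*Proof of Lemma 6.* Use Lemma 4 to obtain $\widetilde F\in[F,2F]$, and put $\tau=\frac15(\epsilon\widetilde F/400)^{1/p}$. Independently, let $U_1,\dots,U_n$ be pairwise independent and uniform on $\{1/N,2/N,\dots,1\}$, for a prime $N\in[n,2n]$. Set $\kappa_i=\lceil U_i^{-1/p}\rceil$ and $y_i=\kappa_iz_i$. Since $p>2$, we have $\mathbb E\kappa_i^2=O(1)$. Hölder's inequality then gives $\mathbb E|y|^2=O(n^{1-2/p}F^{2/p})$.

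A CountSketch with $O(J\log n)$ counters gives estimates with $\max_i|\hat y_i-y_i|\le|y|/\sqrt J$ with probability $1-1/n$ (Charikar et al., 2004). For a suitable $J=O(\epsilon^{-2/p}n^{1-2/p})$, this error is at most $\tau$ with probability $0.98$. The check fails if $|\hat y_i|>\kappa_i\theta+\tau$ for some $i$. When the estimates are accurate and $\|z\|_\infty\le\theta$, it passes.

Suppose that $\mathrm{miss}>\epsilon F$, and call $i$ *bad* if $|z_i|>2\theta^*$. We claim that with probability at least $0.99$ some bad $i$ has $|y_i|\ge5\tau$. This is certain if a bad $i$ has $|z_i|\ge5\tau$. Otherwise the expected number of such indices is at least
$$\sum_{i\text{ bad}}\Big(\frac{|z_i|^p}{(5\tau)^p}-\frac1N\Big)\ge199,$$
and Chebyshev's inequality proves the claim. For such an index, an accurate estimate satisfies $|\hat y_i|\ge|y_i|/2+1.5\tau>\kappa_i\theta+\tau$, so the check fails. $\square$

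*Proof of Lemma 7.* Let $q$ be the least even integer with $q\ge\log n$. Let $Q>\max\{nM^q,100qk\}$ be a prime with $O(\log^2n)$ bits. Arrange $z$ as a $k\times\lceil n/k\rceil$ array, padding with zeros. Let $\tilde z_j\in\mathbb F_Q[X]$ be the polynomial of degree less than $k$ that interpolates column $j$ at $1,\dots,k$.

The certificate is a polynomial $G$ of degree less than $qk$, claimed to equal $\sum_j\tilde z_j^{\,q}$. The algorithm picks a random $\rho\in\mathbb F_Q$ and maintains the values $\tilde z_j(\rho)$, which are linear in $z$. The check fails if $G(\rho)\ne\sum_j\tilde z_j(\rho)^q$. This catches a false $G$ with probability at least $0.99$.

For the true $G$, the residue of $\sum_{a\le k}G(a)$ equals the integer $\sum_iz_i^q$. The check passes if this residue is at most $n\theta^q$. That inequality holds when $\|z\|_\infty\le\theta$. Conversely, it implies $\|z\|_\infty\le n^{1/q}\theta\le2\theta^*$, and hence $\mathrm{miss}=0$. $\square$

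*Proof of Theorem 8.* Let $k=\lfloor h/(C\log^3n)\rfloor$ for a large constant $C$. If $k=0$, use Lemma 4. Otherwise the intended oracle lists the $k$ largest coordinates in absolute value, their values $\hat x_i$, and the certificate of Lemma 7. Malformed oracles are rejected.

The algorithm tests $x_H=\hat x_H$ with an $O(\log n)$-bit fingerprint that errs with probability at most $0.01$. It runs the cheaper of the two checks with $\theta=\min_{i\in H}|\hat x_i|$. If both pass, it outputs $\|\hat x_H\|_p^p$ plus the estimate from Lemma 5. Otherwise it rejects.

False values are caught by the fingerprint. True values satisfy $k\theta^p\le F$, so $\theta\le\theta^*$. In that case, if $\mathrm{miss}>\epsilon F$, the check fails with probability at least $0.95$. If $\mathrm{miss}\le\epsilon F$, the estimate is $(1\pm O(\epsilon))F$ with probability at least $0.95$. The intended oracle has $\|z\|_\infty\le\theta$, so it yields such an estimate with probability at least $0.9$. Rescaling $\epsilon$ proves the first claim.

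For a plain heavy hitter oracle, reject if $|H|>k$. Otherwise estimate $\|x_H\|_p^p$ by Lemma 4. This takes $\widetilde O(\epsilon^{-2}k^{1-2/p})$ bits, which is within the bound because $k\le n/k$. Use Lemma 6 with $\theta=(\widetilde F/k)^{1/p}\le\theta^*$. A correct oracle again has $\|z\|_\infty\le\theta$, and the rest of the argument is unchanged. $\square$

**Lower Bound** The next lemma is the analytic core of Lemma 9. It shows that a Gaussian plus many tiny random steps has a nearly flat density along every direction in which the steps have large total variance. The bound remains useful far into the tails.

**Lemma 13.** *Let $v_1,\dots,v_t\in\mathbb R^n$ have length at most $b$. Put $\Sigma=\sum_jv_jv_j^\top$ and $Z=\sum_j\xi_jv_j$, where the $\xi_j$ are independent uniform signs. Then $\Lambda(y)=-\ln\mathbb Ee^{-|y-Z|^2/2}\ge0$ satisfies*
$$|\Sigma\nabla\Lambda(y)|\le(b\sqrt t+2tb^3)(1+\Lambda(y)).$$

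*Proof.* Fix $y$. Let $\pi$ be the distribution on signs with density $e^{\Lambda-|y-Z|^2/2}$ relative to the uniform distribution. Then
$$\nabla\Lambda=\mathbb E_\pi[y-Z],\qquad0\le\mathrm{KL}(\pi\|\mathrm{unif})=\Lambda-\tfrac12\mathbb E_\pi|y-Z|^2.$$
Hence $\mathbb E_\pi|y-Z|^2\le2\Lambda$ and $\mathrm{KL}(\pi\|\mathrm{unif})\le\Lambda$. For a unit vector $v$ and $\beta>0$, the variational formula for relative entropy gives
$$\beta\,\mathbb E_\pi\langle v,Z\rangle\le\Lambda+\ln\mathbb Ee^{\beta\langle v,Z\rangle}\le\Lambda+\beta^2tb^2/2.$$
Optimizing over $v$ and $\beta$ gives $|\mathbb E_\pi Z|\le b\sqrt{2t\Lambda}$.

Under $\pi$, the conditional mean of $\xi_j$ given the other signs is $\tanh\langle v_j,y-Z+\xi_jv_j\rangle$. Since $|\tanh(a+c)-a|\le|c|+a^2$ for all real $a,c$, we get
$$|\mathbb E_\pi\xi_j-\langle v_j,\nabla\Lambda\rangle|\le b^2+b^2\,\mathbb E_\pi|y-Z|^2\le b^2(1+2\Lambda).$$
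Multiplying by $v_j$ and summing over $j$ yields $|\mathbb E_\pi Z-\Sigma\nabla\Lambda|\le tb^3(1+2\Lambda)$. The lemma follows because $\sqrt{2\Lambda}\le1+\Lambda$. $\square$

*Proof of Lemma 9.* Let $K=rs$.

*Step 1: Rectangles.* A transcript $\tau$ records the memory state after each block of each pass, except that the very last state is replaced by the decision. We consider only accepting transcripts, of which there are at most $2^{(t+1)K}$. The inputs $(X_1,\dots,X_t,y)$ that produce $\tau$ form a product set $R_1\times\dots\times R_t\times E$. With $\lambda_\tau=\prod_j(|R_j|/n^n)$,
$$A(u)=\sum_\tau\lambda_\tau\Pr\Big\{u+g-\sigma^{-1}\sum_jX_j\in E\Big\},$$
where in each term the $X_j$ are independent and uniform on the sets $R_j$.

Once the states at the ends of the first $r-1$ passes are fixed, $X_1,\dots,X_t$ determine the accepting transcript. Therefore $\sum_\tau\lambda_\tau\le2^{(r-1)s}$.

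Discard the transcripts with $\lambda_\tau<2^{-(t+1)K-2n}$. They contribute at most $2^{-2n}$ to $A(u)$. For each remaining transcript, the average entropy of the $X_j$ is at least $n\log n-2K-1$.

*Step 2: Most directions have variance.* Fix a remaining transcript, and let $\bar C$ be the average of the covariance matrices of the $X_j$. Adding an independent uniform point of $[0,1)^n$ to $X_j$ turns its entropy into differential entropy and adds $I/12$ to its covariance. Gaussians maximize differential entropy for a given covariance, and $\log\det$ is concave. Hence
$$n\log n-2K-1\le\tfrac12\log\det\big(2\pi e(\bar C+I/12)\big).$$
The eigenvalues $\mu_i$ of $(\bar C+I/12)/n^2$ sum to at most $n/4$. Suppose $\bar C$ has $\ell$ eigenvalues below $4$. Use $\log\mu_i\le\log(5/n^2)$ for these, and $\log\mu_i\le\mu_i$ for the others. The last display becomes $\ell\log n\le2K+5n$. Thus $\ell\le\alpha n$ for large $n$.

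*Step 3: Random signs.* Generate $X_j$ by drawing $X_j',X_j''$ independently from $R_j$ and choosing one of the two with a random sign $\xi_j$. Then
$$X_j=\tfrac12(X'_j+X''_j)+\xi_jd_j,\qquad d_j=\tfrac12(X_j'-X_j'').$$
The matrix $G=\sum_jd_jd_j^\top$ has mean $t\bar C/2$. By Hoeffding's inequality, all its entries are within $t/n$ of their means, except with probability $2n^2e^{-8t/n^6}\le e^{-n^2}$. In that case $G$ is within $t$ of its mean in operator norm, so it has at most $\alpha n$ eigenvalues below $t$. Discard the exceptional outcomes, which contribute at most $2^Ke^{-n^2}$ to $A(u)$.

An index $\nu$ consists of a remaining transcript and a remaining outcome of all the pairs. Its weight $\lambda_\nu$ is $\lambda_\tau$ times the probability of that outcome. Let $\Pi_\nu$ project onto the eigenvectors of $G$ with eigenvalue below $t$. Put $v_j=-d_j/\sigma$ and $Z=\sum_j\xi_jv_j$. The index $\nu$ contributes $\lambda_\nu A_\nu(u)$ to $A(u)$, where
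$$A_\nu(u)=\Pr\{u+g+Z\in E_\nu\}$$
and $E_\nu$ is a translate of $E$ that does not depend on $u$.

*Step 4: Flatness.* Apply Lemma 13 with $b=n^{3/2}/\sigma$ and $\Sigma=G/\sigma^2$. The density of $g+Z$ is $(2\pi)^{-n/2}e^{-\Lambda}$. Every unit vector $v\in\ker\Pi_\nu$ equals $\Sigma v'$ for some $v'$ with $|v'|\le\sigma^2/t$. Since $t=\sigma^4$ and $\sigma\ge n^{10}$,
$$\frac{|\langle v,\nabla\Lambda\rangle|}{1+\Lambda}\le\frac{\sigma^2}t\,(b\sqrt t+2tb^3)=\frac{n^{3/2}+2n^{9/2}}\sigma\le3n^{-11/2}.$$
So moving a distance of at most $n^2$ along $\ker\Pi_\nu$ changes $\ln(1+\Lambda)$ by at most $3n^{-7/2}$. If the move starts at a point with $\Lambda\le n^3$, then $\Lambda$ changes by $o(1)$, and the density falls by at most a factor of $2$.

The points with $\Lambda>n^3$ have total probability at most $e^{-n^2}$. Indeed, $g+Z$ lies in the ball of radius $tb+n^2$ except with probability $e^{-n^3}$. That ball has volume $e^{O(n\log n)}$, and the density at these points is at most $e^{-n^3}$.

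Shifting by $\pm(I-\Pi_\nu)u$, we conclude that for $|u|\le n^2$,
$$A_\nu(u)\le2A_\nu(\Pi_\nu u)+e^{-n^2},\qquad A_\nu(\Pi_\nu u)\le2A_\nu(u)+e^{-n^2}.$$
Define $\varphi_\nu(w)=\Pr\{w+(I-\Pi_\nu)g+Z\in E_\nu\}$. Since $\Pi_\nu g$ and $(I-\Pi_\nu)g$ are independent, $B_\nu(u)=A_\nu(\Pi_\nu u)$. Now sum the two inequalities with weights $\lambda_\nu$. Including the discarded terms, the additive error is at most $2^{-2n}+2^{K+1}e^{-n^2}\le e^{-n}$. $\square$

*Proof of Lemma 10.* The right-hand sides are concave in $A$, so we may fix the coins and apply Lemma 9.

(a) Write $\Pi=\Pi_\nu$. The formula for a shifted Gaussian density gives
$$\frac{B_\nu(u)+B_\nu(-u)}2=e^{-|\Pi u|^2/2}\,\mathbb E\big[\varphi_\nu(\Pi g)\cosh\langle\Pi u,g\rangle\big]\ge e^{-|\Pi u|^2/2}B_\nu(0).$$
For a uniform index $i$ we have $\mathbb E|\Pi e_i|^2\le\alpha$. Jensen's inequality then gives $\mathbb EB(\pm De_i)\ge e^{-\alpha D^2/2}B(0)$. The two inequalities of Lemma 9 now yield (a).

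(b) Let $\Pi$ be a projection of rank at most $\alpha n$. Let $J$ be the support of $\zeta$, and let $\Pi_{JJ}$ be the corresponding principal submatrix, whose eigenvalues lie in $[0,1]$. Conditionally on $J$,
$$\mathbb Ee^{|\Pi\zeta|^2/4}=\mathbb Ee^{\langle\Pi g,\zeta\rangle/\sqrt2}\le\mathbb Ee^{|(\Pi g)_J|^2/4}=\det(I-\Pi_{JJ}/2)^{-1/2}\le e^{\operatorname{tr}\Pi_{JJ}/2}\le\prod_{i\in J}(1+\Pi_{ii}).$$
The mean of the last product over $J$ is at most $\exp(\alpha n/\lfloor n/k\rfloor)\le e^{2\alpha k}$. Hence $\Pr\{|\Pi\zeta|^2>12\alpha k\}\le e^{-\alpha k}$.

Since $0\le\varphi_\nu\le1$, a Gaussian change of measure and Cauchy–Schwarz give
$$B_\nu(u)\le e^{|\Pi_\nu w|^2/2}B_\nu(u+w)^{1/2}\quad\text{for all }u,w.$$
Use this with $u=L\zeta$ and $w=\delta\zeta$ when $|\Pi_\nu\zeta|^2\le12\alpha k$, and use $B_\nu\le1$ otherwise. For one pass $\sum_\nu\lambda_\nu\le1$, so
$$\mathbb EB(L\zeta)\le e^{-\alpha k}+e^{6\alpha\delta^2k}\big(\mathbb EB((L+\delta)\zeta)\big)^{1/2}.$$
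Lemma 9 now yields (b). $\square$

Before applying Lemma 1 to $\mathrm{Str}(z)$, we account for rounding. The quantity $\sigma^{-p}\|\lfloor\sigma z\rfloor\|_p^p$ differs from $\|z\|_p^p$ by at most $(1+\|z\|_p^p)/n$. In all our uses the nonzero thresholds are $\Omega(n)$, and clipping has probability below $e^{-n}$. We may therefore apply Lemma 1 directly to $\|z\|_p^p$, with $0.95$ in place of $0.9$, with $4\epsilon$ in place of $3\epsilon$, and with an additional error of $e^{-n}$ in the second property.

*Proof of Theorem 11.* Let $\mu=\mathbb E|g_1|^p$ and $\mu'=\mathbb E|g_1|^{2p}$. For $n'\le n$ and $\Gamma>0$, the lower tail bound for sums of independent nonnegative variables (Maurer, 2003) gives
$$\Pr\Big\{\sum_{i\le n'}|g_i|^p\le n'\mu-\Gamma\Big\}\le e^{-\Gamma^2/(2n\mu')}.\tag{2}$$
In both parts we first choose a large constant $C$, and then choose $\epsilon_0$ small in terms of $C$.

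(a) Let $Q=\max\{h,(\epsilon n)^{2/p}\}$, so that $Q\le\epsilon^2n$. Set
$$D=C\sqrt Q\le\sqrt n,\qquad T=D^2/8,\qquad\Gamma=\tfrac14(D/2)^p\ge\tfrac14(C/2)^p\epsilon n.$$
By Chebyshev's inequality, $\|g\|_p^p\le n\mu+\Gamma$ with probability at least $0.95$.

Now consider $g\pm De_i$. Its $i$-th entry has absolute value at least $D/2$, except with probability $e^{-T}$. By (2), its other entries contribute at least $(n-1)\mu-\Gamma$, except with probability $e^{-T}$. Here we used $\Gamma^2/n=\Omega(C^{2p}Q)$ and $T=C^2Q/8$. Outside these two events,
$$\|g\pm De_i\|_p^p\ge n\mu+2\Gamma>(1+4\epsilon)(n\mu+\Gamma).$$
Lemma 1 with $a=0$ gives a test with $s=O(TS)$ bits such that $A(0)\ge2^{-h-1}$ and $\mathbb EA(\pm De_i)\le4e^{-T}$.

If $rs\le\frac1{32}n\log n$, then Lemma 10(a) with $\alpha=1/8$ gives $2^{-h-1}\le20e^{-T/2}$. This is false for large $C$, because $T\ge C^2h/8$. Hence $rS=\Omega(n\log n/Q)$, as claimed.

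(b) Let $\alpha=1/200$. Choose an integer constant $C_1\ge\mu'$ such that $3e^{-\alpha C_1h}\le2^{-h-2}$ for all $h\ge1$. With $C$ large in terms of $C_1$, set
$$k=C_1h,\qquad L=(n/h)^{1/p},\qquad\delta=C\epsilon L,\qquad T=\delta^2k/8,\qquad V=(n-k)\mu+C_1n.$$
The hypothesis on $h$ gives $\epsilon L\ge1$. Also $kL^p=C_1n$ and $hL^2\le n$. For small $\epsilon_0$ we therefore have $k\le n$, $L+\delta\le n$, and
$$C^2h/8\le T\le C^2C_1\epsilon^2n/8\le n.$$

Let $J$ be the support of $\zeta$. With probability at least $0.95$, we have $\|g_J\|_p=O(k^{1/p})$, and the coordinates of $g$ outside $J$ contribute at most $(n-k)\mu+O(\sqrt n)$. By Minkowski's inequality,
$$\|L\zeta+g\|_p^p\le(n-k)\mu+O(\sqrt n)+k(L+O(1))^p\le V+O(\epsilon n),$$
where the implied constants do not depend on $C$.

Next consider $(L+\delta)\zeta+g$. The variable $\langle\zeta,g\rangle/k$ is Gaussian with variance $1/k$, so it is at least $-\delta/2$ except with probability $e^{-T}$. In that case convexity shows that the coordinates in $J$ contribute at least $k(L+\delta/2)^p\ge C_1n(1+C\epsilon)$. By (2) and $C_1\ge\mu'$, the other coordinates contribute at least $(n-k)\mu-CC_1\epsilon n/2$, except with probability $e^{-T}$. The total is then at least $V+CC_1\epsilon n/2$. For large $C$ this exceeds $(1+4\epsilon)(V+O(\epsilon n))$.

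Lemma 1 gives a one-pass test with $s=O(TS)$ bits such that $\mathbb EA(L\zeta)\ge2^{-h-1}$ and $\mathbb EA((L+\delta)\zeta)\le4e^{-T}$. If $s\le\frac\alpha4n\log n$, then Lemma 10(b) gives
$$2^{-h-1}\le2^{-h-2}+3e^{48\alpha T}(5e^{-T})^{1/2}\le2^{-h-2}+7e^{-T/4}.$$
This is false for large $C$. Hence $S=\Omega(n\log n/T)=\Omega(\epsilon^{-2}(n/h)^{1-2/p}\log n)$. $\square$

## C Moment Estimation, $0<p\le2$

For small $p$ the hard instance changes the variance of all coordinates slightly. The resulting bound matches the $O(\epsilon^{-2}\log n)$ bits that suffice without an oracle (Kane et al., 2010a).

**Theorem 14.** *Let $0<p\le2$ and $1\le h\le\epsilon^2n$. Every robust $r$-pass algorithm for $F_p$ has $rS=\Omega(\epsilon^{-2}\log n)$.*

*Proof.* Let $\delta=C\epsilon\le1/2$. For $\eta\in\{0,\delta,-\delta\}$, let $u_\eta\sim N(0,I/(1+\eta))$ be independent of $g$. The coordinates of $u_\eta+g$ are independent Gaussians of variance $(2+\eta)/(1+\eta)$. So the mean of $\|u_{\pm\delta}+g\|_p^p$ differs from that of $\|u_0+g\|_p^p$ by a relative amount of at least $p\delta/9$.

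Since $p\le2$, the variable $|g_1|^p$ is subexponential. By Bernstein's inequality, each of the three moments is within a factor $1\pm p\delta/50$ of its mean, except with probability $2e^{-T}$. Here $T=\alpha\delta^2n$, for a constant $\alpha\in(0,1)$ that depends only on $p$. For large $C$, Lemma 1 gives a test with $s=O(TS)$ bits such that
$$\mathbb EA(u_0)\ge2^{-h-1},\qquad\mathbb EA(u_{\pm\delta})\le4e^{-T}.$$

Suppose $rs\le\frac\alpha4n\log n$. Fix the coins and apply Lemma 9. Each $B_\nu(u)$ depends only on $\Pi_\nu u$. If $\Pi_\nu$ has rank $\ell$, the densities $f_\eta$ of $\Pi_\nu u_\eta$ on its range satisfy, pointwise,
$$\tfrac12(f_\delta+f_{-\delta})\ge\sqrt{f_\delta f_{-\delta}}=(1-\delta^2)^{\ell/4}f_0\ge e^{-T/2}f_0.$$
Therefore $\mathbb EB(u_0)\le\frac12e^{T/2}\big(\mathbb EB(u_\delta)+\mathbb EB(u_{-\delta})\big)$.

The event $|u_\eta|>n^2$ has probability at most $e^{-n^3}$, and $B\le2^{rs}$ everywhere. So the inequalities of Lemma 9 hold for these expectations with additive error $2e^{-n}$. Averaging over the coins gives $2^{-h-1}=O(e^{-T/2})$. This is false for large $C$, because $T\ge\alpha C^2h$. Hence $rS=\Omega(n\log n/T)=\Omega(\epsilon^{-2}\log n)$. $\square$

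## D Cascaded Norms and Rectangle $F_p$

The single spike argument applies to a general norm. In this section $\epsilon$ is a small constant, and we define $\mathrm{Str}$ with $\sigma=n^{10}$, which is all that Lemma 9 requires.

**Theorem 15.** *There is a constant $c>0$ with the following property. Let $\|\cdot\|$ be a norm on $\mathbb R^n$ with $\|x\|_\infty\le\|x\|\le\|x\|_1$, and let $W=\mathbb E\|g\|$. If $h\ge1$ and $h+W^2\le cn$, then every robust $r$-pass algorithm for $\|x\|$ has*
$$rS=\Omega\Big(\frac{n\log n}{h+W^2}\Big).$$

*Proof.* Let $C$ be a large constant, $c=C^{-2}$, $D=C\sqrt{h+W^2}\le\sqrt n$ and $T=D^2/8$. By Markov's inequality, $\|g\|\le20W$ with probability at least $0.95$. On the other hand, $\|g\pm De_i\|\ge|g_i\pm D|\ge D/2$ except with probability $e^{-T}$. Rounding changes the rescaled norm by at most $n/\sigma$, which is negligible because $W\ge1/2$.

Lemma 1 thus gives a test with $O(TS)$ bits such that $A(0)\ge2^{-h-1}$ and $\mathbb EA(\pm De_i)\le4e^{-T}$. As in Theorem 11(a), this contradicts Lemma 10(a) with $\alpha=1/8$ unless $rTS=\Omega(n\log n)$. $\square$

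**Corollary 16.** *Let $k\ge p>2$ be constants.*

*(a) If $h\le n^{2/k}d^{2/p}$, a robust algorithm for the $(k,p)$-cascaded norm needs $\Omega(n^{1-2/k}d^{1-2/p}\log(nd))$ bits.*

*(b) If $h\le\Delta^{2d/p}$, a robust algorithm for the rectangle $F_p$-moment needs $\Omega(\Delta^{d(1-2/p)}d\log\Delta)$ bits.*

*Proof.* For an $n\times d$ Gaussian matrix, convexity gives $\mathbb E\|g\|_{k,p}^k\le nd^{k/p}\,\mathbb E|g_{11}|^k$. So $W^2=O(n^{2/k}d^{2/p})=o(nd)$, and (a) follows from Theorem 15 in dimension $nd$. A single grid point is a rectangle, so (b) follows from Theorem 11(a) in dimension $\Delta^d$. $\square$
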